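# Maximal flow through a processing network with several processing nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Koene showed that, if the source is the only processing node, a maximal flow can be found from at most ½p(p−1)+1 pure maximal flow problems, where p counts the arcs with a prescribed fraction. Here refining and blending nodes are allowed throughout the network. Capacities are arbitrary reals, and k denotes the number of processing nodes other than source and sink.

Suppose that the fractions at these k nodes are rational, with denominators D₁,…,D_k, and put H = ∏(2D_h). The fractions at source and sink may be arbitrary reals. Then a randomized procedure finds an exact maximal flow from an expected number of O(p log p log(pH)) pure problems. Its other work consists of linear programs in at most k+1 variables and polynomially many operations. For fixed k and denominators polynomial in p, the bound is O(p log² p).

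If all fractions are arbitrary reals, O(p² log p log(k+2)) pure problems suffice. This second procedure is deterministic, but its other work is not polynomial in p.

## 1. Introduction.

A production system seldom contains just one unit in which material is split or mixed in fixed proportions. In a network model such a unit is a *refining node*, which divides its throughput over its outgoing arcs in given fractions, or a *blending node*, which collects it from its incoming arcs in given fractions. Both are *processing nodes*, and all others are *transportation nodes*. The question studied here is how many pure maximal flow problems are needed to find a maximal flow in such a network.

Let p be the total number of prescribed fractions. Koene [1] gave the bound ½p(p−1)+1 when the source is the only processing node. That case is also known as a sharing problem. It can be solved with O(p) pure problems [2], and even within the time bound of one preflow computation [3]. These methods depend on minimal cuts moving monotonically with the flow value, a property that is lost in general.

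With a refining source and a blending sink, the problem becomes a line search in a submodular polyhedron, for which Newton's method takes O(p²) steps [4]. For a fixed number of processing nodes, parametric search is strongly polynomial [5,6], but its number of subproblems grows with the whole network. Cutting plane bounds in the space of throughputs depend on the capacities, through their size or through a condition number [7]. A bound 2^{O(p)} follows by computing all cuts between the ends of the proportional arcs, as in [8].

Call a processing node *inner* if it is neither source nor sink, and let there be k inner ones. Two bounds will be proved. Neither depends on the capacities or on the size of the rest of the network.

- **Theorem 2.** If the fractions at inner node h are multiples of 1/D_h, and H = ∏(2D_h), an expected number of O(p log p log(pH)) pure problems suffices. The other work is polynomial, apart from linear programs in at most k+1 variables. Koene's networks, with arbitrary real fractions, are included with k = 0 and H = 1. The bound is o(p²) whenever log H = o(p/log p).
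- **Theorem 3.** For arbitrary real fractions at all nodes, O(p² log p log(k+2)) pure problems suffice, with other work that is not polynomial in p. Thus Koene's count holds for all processing networks up to logarithmic factors.

When the source is the only processing node, the known bound O(p) remains better than that of Theorem 2. The gain over the literature concerns networks with further processing nodes.

The closest method to that of Theorem 2 is Jiang's [9]. He minimizes a convex function of d variables, with rational minimizers of size φ, by alternating cutting planes with reductions of the dimension. This takes O(d(d log log d/log d + φ)) oracle calls with polynomial work, or O(d(log d + φ)) calls with exponential work. In the present setting d is of order p, so one gets either a nearly quadratic count or exponential work. The same alternation is used below. However, the cuts are constructed so that a fixed cube always survives, and the dimension is reduced only by merging nodes. No lattice computation is then needed.

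Cutting planes with greedy vectors are also used for submodular minimization without side constraints [10,11]. The choice of trial points by sampling is due to Bertsimas and Vempala [12], and the use of a random objective to single out one optimum goes back to [13]. Theorem 3 applies the centerpoint method, studied in general by Basu and Oertel [14], to a finite set of dual solutions.

Chapter 2 contains the model and Chapter 3 an optimality criterion. The two procedures follow in Chapters 4 and 5.

## 2. Problem statement, definitions, assumptions.

Let G = (N,A) be a connected directed graph without loops, with n nodes, m arcs and finite real capacities c_a ≥ 0. No arc enters the source s or leaves the sink t.

For a processing node v, let A_v be the set of its outgoing arcs (refining) or incoming arcs (blending). These arcs are called *proportional*. They carry fractions α_{va} > 0 with sum 1, and |A_v| ≥ 2. Put p = Σ|A_v| and assume p ≥ 2. The inner processing nodes are numbered h(v) = 1,…,k. If s or t is a processing node, it gets h(v) = 0.

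Problem P is:

(1) maximize z₀

(2) subject to: outflow minus inflow equals z₀ at s, −z₀ at t, and 0 elsewhere,

(3) 0 ≤ x_a ≤ c_a for a ∈ A,

(4) x_a = α_{va} z_{h(v)} for every processing node v and a ∈ A_v.

Thus z₀ is the flow value and z₁,…,z_k are the inner throughputs. The maximal value is denoted by f\*. Arithmetic on reals is taken to be exact.

Two assumptions are made without loss of generality.

1. No arc lies in two sets A_v. Such an arc can be subdivided by a transportation node.
2. Every processing node v has exactly one arc outside A_v. This arc is not proportional, carries the throughput of v, and has capacity at most min c_a/α_{va}, taken over a ∈ A_v. To achieve this, let a new node take over A_v and the number h(v), and join it to the old node by an arc of that capacity. In particular s and t become transportation nodes.

These changes add O(p) nodes and arcs. Let U be the total capacity afterwards.

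Let G₀ be the pure network left after deleting the proportional arcs. The *terminals* are s, t and the ends of the deleted arcs. They form a set T of q ≤ 3p/2 + 2 nodes. Write 1_S for the incidence vector of S ⊆ T. Given z = (z₀,…,z_k), the net outflows required at the terminals in G₀ are

Mz := z₀(1_s − 1_t) + Σ_v Σ_{a=(i,j)∈A_v} α_{va} z_{h(v)} (1_j − 1_i).

Every column of M has sum zero. The columns are independent: the row of a processing node v has its only nonzero entry in column h(v), and column 0 is nonzero.

Let c(X) be the capacity of the arcs of G₀ leaving X. For S ⊆ T define

a(S) := Mᵀ1_S, g(S) := min{c(X) : X ⊆ N, X ∩ T = S}.

Since c is submodular, so is g. Moreover g(∅) = g(T) = 0.

By Gale's theorem [15], net outflows with sum zero can be realized in G₀ if and only if their sum over each X is at most c(X). Assumption 2 takes care of the bounds on the deleted arcs. Hence z belongs to a feasible solution of P if and only if

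(5) a(S)·z ≤ g(S) for all S ⊆ T.

One pure maximal flow problem tests a given z and, if it is feasible, supplies the flow x.

More generally, (5) is called a *system* if a is an additive set function with values in ℝ^r and a(T) = 0, g is submodular with g(∅) = g(T) = 0, and the solution set Z is nonempty and bounded. Two systems will be used.

- The *full system* is the one just described, with r = k+1.
- The *fixed value system*, for k ≥ 1, arises by substituting z₀ = f\*. It has r = k, the vectors (a₁(S),…,a_k(S)), and the right hand sides g(S) − f\*a₀(S).

In both cases Z ⊆ [−U,U]^r. The letters a and g refer to the system under consideration.

A *nest* is a family S₁ ⊂ … ⊂ S_l of nonempty proper subsets of T. The following facts are standard. Part (a) is Edmonds' greedy inequality [16].

**Lemma 1:** Let C₁,…,C_d be a partition of T. Put S_i = C₁ ∪ … ∪ C_i, S₀ = ∅ and y_i = g(S_i) − g(S_{i−1}).

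(a) If S is a union of classes, then y(S) := Σ_{C_i⊆S} y_i ≤ g(S).

(b) All values g(S_i) can be found from ⌈log₂ d⌉ pure maximal flow problems. Each has n + O(p) nodes and O(m) arcs, and requires O(m) further operations.

**Proof:** (a) For C_i ⊆ S, submodularity gives y_i ≤ g(S ∩ S_i) − g(S ∩ S_{i−1}). For the other i the right hand side is zero. Add over i.

(b) It suffices to treat the full system. Nested sets X_i attaining g(S_i) are constructed, starting from X₀ = ∅ and X_d = N.

Let X_i ⊆ X_j be known, let i < l < j, and let X attain g(S_l). Since X ∩ X_i meets T in S_i,

c(X ∪ X_i) ≤ c(X) + c(X_i) − c(X ∩ X_i) ≤ c(X).

In the same way, intersecting with X_j does not increase the capacity. So X_l can be chosen between X_i and X_j. It is obtained from a minimal cut after shrinking X_i ∪ S_l into a source and (N∖X_j) ∪ (T∖S_l) into a sink.

Do this simultaneously for the middle index of every interval of unknown indices. The unshrunk nodes of different intervals are disjoint. After arcs without an unshrunk end are dropped, each arc occurs in at most two of these networks. Identifying all sources, and all sinks, therefore gives one pure problem of the stated size.

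After ⌈log₂ d⌉ passes all X_i are known. Each arc leaves the sets X_i for an interval of indices, so all c(X_i) follow from running sums. ∎

## 3. Optimality criterion.

In Koene's case a single cut proves optimality. In general a nest of cuts is needed, as the usual uncrossing argument shows. For an objective b ∈ ℝ^r write opt(b) = max{b·z : z ∈ Z}. A set S is *saturated* by z if (5) holds for it with equality.

**Theorem 1:** In any system, z ∈ Z maximizes b·z if and only if z saturates the sets of a nest S₁,…,S_l such that the vectors a(S_j) are independent and

(6) b = Σ μ_j a(S_j), with all μ_j > 0.

In that case l ≤ r and opt(b) = Σ μ_j g(S_j).

**Proof:** "If". For z′ ∈ Z one has b·z′ ≤ Σ μ_j g(S_j) = b·z.

"Only if". By linear programming duality, b = Σ ν_S a(S) with ν_S > 0, the sum running over some family F of saturated sets. Put π = Σ ν_S 1_S. By submodularity, unions and intersections of saturated sets are saturated.

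For θ > min π, the set {i : π_i ≥ θ} is the union, over its elements i, of the intersection of all members of F containing i. So it is saturated. Now π is a constant vector plus a positive combination of the incidence vectors of these level sets, which form a nest. Since a(T) = 0, this expresses b as in (6). Carathéodory's theorem gives a subfamily with independent vectors. ∎

A nest with weights as in Theorem 1 is called a *certificate* for b.

For the rest of this chapter and in Chapter 4, the fractions at inner node h are multiples of 1/D_h, where D_h is a positive integer. Put

H = ∏_{h=1}^{k} 2D_h, γ = 1/(8(k+1)⁴H).

A certificate is *balanced* if each weight is at least γ times the sum of the weights.

For a nest, let E be the integer matrix with entries D_h a_h(S_j), h = 1,…,k. Then

(7) a minor of E with row set I has absolute value at most ∏_{h∈I} 2D_h.

Indeed, subtract from each column of the submatrix its predecessor. The columns then belong to disjoint sets, so the absolute values in row h add up to at most 2D_h. The determinant is bounded by the product of these row sums.

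**Lemma 2:** In the full system, every certificate for b = (1,0,…,0) is balanced.

**Proof:** By (6), Eμ = 0. The vectors a(S₁),…,a(S_l) are independent and only coordinate 0 has been omitted, so E has rank l−1. By Cramer's rule, μ is proportional to a vector of signed minors of E. These are nonzero integers of absolute value at most H. Hence μ_j/Σμ_i ≥ 1/(lH) ≥ γ. ∎

The fractions at source and sink occur only in coordinate 0. This is why they may be arbitrary reals.

The certificate of Lemma 2 may have too few sets to determine the throughputs. These will be found with a random objective.

**Lemma 3:** Let k ≥ 1 and Γ = 8k³H. Draw b uniformly from {0, 1/Γ, …, (Γ−1)/Γ}^k. With probability at least ½, the fixed value system has a balanced certificate for b consisting of k sets.

**Proof:** Call a nest B of k sets with independent vectors *feasible* if the unique point saturating its sets lies in Z. Let cone(B) be the cone generated by its vectors.

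It is first shown that the cones of some family 𝓑 of feasible nests cover ℝ^k and have disjoint interiors. For nonempty proper S put

g′(S) = g(S) + ε|S|(q − |S|) + ε_S, 0 ≤ ε_S ≤ ε/2,

and keep g′(∅) = g′(T) = 0. The function |S|(q − |S|) satisfies the submodular inequality with slack at least 2 on incomparable sets. So g′ is submodular, and since g′ ≥ g it again defines a system.

Any k+1 vectors a(S) are dependent. The ε_S can therefore be chosen so that no k+1 of the equations a(S)·z = g′(S), with S nonempty and proper, have a common solution. Every vertex of the new polytope then saturates exactly k such sets. They form a nest, by Theorem 1 applied to an objective in the interior of the normal cone of that vertex.

The normal cones of the vertices cover ℝ^k and have disjoint interiors. A nest that is not feasible for g remains so for g′ when ε is small, and there are finitely many nests. For small ε the vertices thus give the required family 𝓑.

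Now put η = 1/(4k²), Q = [0,1]^k and Q′ = [kη, 1−kη]^k. For B ∈ 𝓑 let v_B = η Σ_{S∈B} a(S). Since |a_h(S)| ≤ 1, the coordinates of v_B are at most kη in absolute value. Hence

(cone(B) ∩ Q′) + v_B ⊆ cone(B) ∩ Q.

Every point of the left hand set has all its weights with respect to B at least η. These sets have disjoint interiors, and their total volume is vol Q′ ≥ 1 − 2k²η = ½.

The vector b can be obtained by rounding down a uniform point of Q. With probability at least ½, that point lies in one of the sets just described, say the one belonging to B. By (7) and Cramer's rule, the inverse of the matrix with columns a(S), S ∈ B, has entries of absolute value at most H. So rounding changes each weight by at most kH/Γ = η/2, and the weights of b have sum at most k²H.

All weights of b are therefore positive. By Theorem 1, B is a certificate, and it is balanced because η/(2k²H) ≥ γ. ∎

## 4. Solution procedure.

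The *potential* of a certificate is the vector

π = Σ μ_j 1_{S_j} / Σ μ_j ∈ [0,1]^T.

If the certificate is balanced, two terminals have either the same potential or potentials that differ by at least γ. The routine below keeps a polytope K containing π, and merges terminals once K shows that their potentials are closer than γ. A point of K has one coordinate for each class of merged terminals.

Two known results on a convex body K ⊆ ℝ^d are used.

**(A)** Suppose that K has a membership test, and lies between balls about the origin with radii ρ < R. A point whose distribution is within total variation distance ε of uniform can be generated with a number of tests and operations polynomial in d, log(R/ρ) and 1/ε. This is [17], after the ellipsoidal rounding of [18].

**(B)** Suppose that the uniform distribution on K has mean 0 and covariance matrix I. Then every closed halfspace containing a point ξ contains at least the fraction 1/e − ‖ξ‖ of the volume of K [12].

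Put δ = γ/(10⁴q⁴) and L = q/δ. Note that L is an integer.

**Search(b)**

1. Let every terminal be a class, and let K = [−1,1]^T.

2. While two classes C ≠ C′ satisfy |ζ_C − ζ_{C′}| < γ for all ζ ∈ K, merge them. Replace K by its section ζ_C = ζ_{C′}, with one coordinate for the new class. Let d be the resulting number of classes.

3. Let ξ be the mean of 1000q independent points of K, each within total variation distance 1/(10⁴q) of uniform. Repeat this until all coordinates of ξ differ by at least δ. Number the classes so that ξ₁ > … > ξ_d.

4. Put S_i = C₁ ∪ … ∪ C_i and determine all g(S_i) by Lemma 1.

5. Find z ∈ [−U,U]^r maximizing b·z subject to a(S_i)·z ≤ g(S_i), i = 1,…,d−1. Put w_i = g(S_i) − a(S_i)·z. If all w_i are zero, return z.

6. Put u_i = ⌊L w_i / max_j w_j⌋. Add to K the constraint

   (8) Σ_{i<d} u_i (ζ_i − ζ_{i+1}) ≤ δ Σ_{i<d} u_i,

   and go to 2.

One passage through steps 2–6 is a *round*.

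**Solution Procedure**

1. Perform Search(1,0,…,0) in the full system. Take f\* to be the coordinate z₀ of the result.
2. If k ≥ 1, draw b as in Lemma 3 and perform Search(b) in the fixed value system. Call the result (z₁,…,z_k).
3. Test (f\*, z₁,…,z_k) with one pure maximal flow problem. If it is feasible, stop with the flow found. Otherwise go to 2.

### Justification

**Lemma 4:** If b has a balanced certificate, the point returned by Search(b) saturates all sets of that certificate. In particular b·z = opt(b).

**Proof:** Let the certificate have sets S\*_j, weights μ_j and potential π. It is shown by induction that π is constant on the classes and lies in K. This is true at the start. Step 2 preserves it, since potentials closer than γ are equal.

Consider step 5. Its linear program is a relaxation of the system, so b·z ≥ opt(b). Define

ℓ(ζ) = Σ_{i<d} w_i (ζ_i − ζ_{i+1}),

and put w₀ = w_d = 0. For a union S of classes, Lemma 1(a) gives

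(9) ℓ(1_S) = Σ_{C_i⊆S} (w_i − w_{i−1}) = y(S) − a(S)·z ≤ g(S) − a(S)·z.

Each S\*_j is a level set of π, and hence a union of classes. Therefore

(10) Σ μ_j ℓ(1_{S\*_j}) ≤ Σ μ_j (g(S\*_j) − a(S\*_j)·z) = opt(b) − b·z ≤ 0.

So ℓ(π) ≤ 0. The rounding in step 6 changes each coefficient by less than 1, and |π_i − π_{i+1}| ≤ 1. Since some u_i equals L,

Σ u_i (π_i − π_{i+1}) ≤ q = δL ≤ δ Σ u_i.

Thus π satisfies (8), which completes the induction.

When the routine stops, ℓ is identically zero. By (9), all terms of the middle sum in (10) are then nonnegative. By (10) they are all zero. ∎

**Lemma 5:** For every b, the expected number of rounds of Search(b) is O(p log(pH)).

**Proof:** The polytope K always contains the cube [−δ/2, δ/2]^d. Indeed, the cube satisfies (8) because all u_i ≥ 0, and its section in step 2 is the corresponding cube of the next lower dimension. Hence

Φ := vol(K)/δ^d ≥ 1.

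Initially Φ = (2/δ)^q.

For two classes let ω be the length of the range of ζ_C − ζ_{C′} on K. Take this difference as a coordinate in place of ζ_C, which preserves volume. Let V be the volume of a section on which the difference is constant. The cones over that section, with apexes at points of K where the difference is largest and smallest, show that

(11) vol(K) ≥ Vω/d.

The cube gives ω ≥ δ. So a merger multiplies Φ by at most q, and all mergers together by at most q^q.

Call ξ *central* if every closed halfspace containing it contains at least a quarter of K. Consider one attempt in step 3, at first with exactly uniform points.

In affine coordinates as in (B), the expectation of ‖ξ‖² is d/(1000q) ≤ 1/1000. By Markov's inequality, ‖ξ‖ ≤ 1/10 with probability at least 9/10. In that case ξ is central, since 1/e − 1/10 > 1/4.

After step 2, every pair of classes has ω ≥ γ, because 0 ∈ K. By (11), the difference ζ_C − ζ_{C′} of one uniform point has density at most q/γ. Conditioning on all points but one gives

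Prob(|ξ_C − ξ_{C′}| < δ) ≤ 2δ · 1000q · q/γ.

Over the fewer than q²/2 pairs, these probabilities add up to at most 1/10.

The use of nearly uniform points changes any probability by at most 1/10. So an attempt is both accepted and central with probability at least 7/10. In particular, whatever happened before, the point ξ of a round is central with probability at least ½.

The accepted ξ satisfies Σ u_i(ξ_i − ξ_{i+1}) ≥ δΣu_i > 0. Thus (8) removes, apart from its boundary, a halfspace containing ξ. If ξ is central, Φ is multiplied by at most ¾. Otherwise Φ does not increase in step 6. Since Φ ≥ 1, step 6 is performed with a central point at most

J := q ln(2q/δ) / ln(4/3) = O(p log(pH))

times. The number of rounds is therefore stochastically dominated by the number of tosses of a fair coin needed for ⌊J⌋+1 heads. Its expectation is at most 2J+2. ∎

**Theorem 2:** Let the capacities and the fractions at source and sink be arbitrary reals. Let the fractions at inner node h be multiples of 1/D_h, and put H = ∏(2D_h). Then the Solution Procedure stops with probability 1, and its result is always a maximal flow. In expectation it uses:

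- O(p log p log(pH)) pure maximal flow problems, each with n + O(p) nodes and O(m) arcs, and each accompanied by O(m) operations;
- O(p log(pH)) linear programs with at most k+1 variables and O(p) constraints;
- a number of further operations polynomial in p and log H.

**Proof:** By Theorem 1 and Lemmas 2 and 4, step 1 finds the maximal value f\*. A flow accepted in step 3 is feasible and has this value. If k = 0, it is accepted at once.

Let k ≥ 1. By Lemma 3, each draw in step 2 has, with probability at least ½, a balanced certificate with k independent vectors. Exactly one point saturates its sets, and this point lies in Z. By Lemma 4 it is the point returned, so step 3 succeeds. Hence Search is called at most three times in expectation.

Lemma 5 holds for every draw. A round uses at most ⌈log₂ q⌉ pure problems and one linear program in step 5. This gives the first two bounds.

The constraints of K have rational coefficients of O(log(pH)) bits. So the tests in step 2 take time polynomial in p, log H and the number of rounds so far [18]. By (A) the same holds for an attempt in step 3, and the expected number of attempts per round is less than 2. The integers u_i are found by bisection. Finally, the comparison with coin tosses shows that each fixed moment of the number of rounds is polynomial in J. This gives the third bound. ∎

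The linear programs of step 5 do not grow with the rest of the network. They take polynomial time for rational data [18], and O(p) operations on real data when k is fixed [19].

## 5. Solution procedure for arbitrary fractions.

With arbitrary real fractions at the inner nodes, certificates need not be balanced. Their weights, however, still depend only on the nest and the fractions, and not on the capacities. So all candidates can be listed before any flow problem is solved.

The full system is used, with r = k+1. A *basis* is a nest of r sets with independent vectors. Every nest with independent vectors extends to a basis. Indeed, it lies in a nest of q−1 sets, and the vectors of such a nest span the rows of M, hence ℝ^r.

Take b = (1, ε, …, ε^k). For each basis, the coefficients μ_j in b = Σ μ_j a(S_j) are nonzero polynomials in ε. Choose ε > 0 so small that each of these finitely many polynomials has the sign of its lowest nonzero coefficient. This choice depends on M only. No μ_j is then zero, and consequently

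(12) if b lies in the span of the vectors of a nest, these vectors span ℝ^r.

So every certificate for b is a basis, and the optimal point z\* for b is unique. The constant terms of its weights are nonnegative and represent (1,0,…,0). By Theorem 1, z\* is also optimal for P.

**Second Solution Procedure**

1. Let Π be the set of all vectors Σ μ_j 1_{S_j} belonging to bases whose weights for b are positive.
2. Find a point ξ lying in the convex hull of every subset of Π with more than (1 − 1/q)|Π| elements.
3. Number the terminals so that ξ₁ ≥ … ≥ ξ_q. With these terminals as classes, determine the S_i, g(S_i) and y of Lemma 1. Record them, together with ξ and the value y·ξ.
4. Delete from Π all π with y·π ≥ y·ξ. If Π is not empty, go to 2.
5. Take a record with smallest value. Solve a(S_i)·z = g(S_i) for those i with ξ_i > ξ_{i+1}. Determine a flow for z with one pure problem.

**Theorem 3:** For arbitrary real capacities and fractions, this procedure finds a maximal flow after at most

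(q² ln(k+2) + 1)⌈log₂ q⌉ + 1 = O(p² log p log(k+2))

pure maximal flow problems, of the size stated in Theorem 2. Its other work is O(m) per pure problem, plus an amount bounded by a non-polynomial function of p alone.

**Proof:** All points of Π lie in the affine space Mᵀπ = b, of dimension at most q−1. Any q of the subsets in step 2 have a common element. So ξ exists by Helly's theorem, and it can be found from a linear system whose size is bounded in terms of p.

Step 4 deletes at least |Π|/q points. Otherwise ξ would lie in the convex hull of the points with y·π < y·ξ, which is impossible. A basis is determined by stating, for each terminal, how many of its sets contain that terminal. So initially |Π| ≤ (k+2)^q, and there are at most q² ln(k+2) + 1 passages through steps 2–4. Lemma 1 gives the count.

Since Mᵀξ = b, one has b = Σ (ξ_i − ξ_{i+1}) a(S_i). Hence every record satisfies

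(13) y·ξ = Σ (ξ_i − ξ_{i+1}) g(S_i) ≥ Σ (ξ_i − ξ_{i+1}) a(S_i)·z\* = opt(b).

Let π\* = Σ μ_j 1_{S\*_j} belong to a certificate for b. At some passage it is deleted from Π. By Lemma 1(a), at that passage

y·ξ ≤ y·π\* ≤ Σ μ_j g(S\*_j) = opt(b).

So the record chosen in step 5 has equality in (13). Thus z\* saturates all its sets S_i with ξ_i > ξ_{i+1}. By (12) their vectors span ℝ^r, and step 5 finds z\*. ∎

## 6. Example.

The source sends half of its flow to node 1 and half to node 2. An inner refining node v is fed by the arc (1,v), and sends half of its throughput to node 2 and half to t. The remaining arcs are (1,t), of capacity 1, and (2,t), of capacity 4. All other capacities are 10. Assumption 2 adds a node s′ and an arc (s,s′) of capacity 20, so U = 75.

Suppose that a round of Search(1,0) orders the terminals as 1, v, 2, t, s′, s. Step 5 may then choose z = (22, 34):

| S_i | a(S_i) | g(S_i) | w_i |
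|---|---|---|---|
| {1} | (½, 0) | 11 | 0 |
| {1,v} | (½, −1) | 1 | 24 |
| {1,v,2} | (1, −½) | 5 | 0 |
| {1,v,2,t} | (0, 0) | 0 | 0 |
| {1,v,2,t,s′} | (−1, 0) | 0 | 22 |

Up to scaling and rounding, the new constraint is

24(ζ_v − ζ₂) + 22(ζ_{s′} − ζ_s) ≤ 46δ.

The optimal point is z = (6, 2), with x_{1t} = 1 and x_{2t} = 4. It saturates the sets {2} and {1,v,2}, whose vectors are (½, ½) and (1, −½). With weights ⅔ and ⅔ they form a certificate, of value ⅔(4+5) = 6. Its potential is 1 at node 2, ½ at nodes 1 and v, and 0 elsewhere. It satisfies the constraint above.

If the source fractions are changed to α and 1−α, both weights of this nest become 1/(2−α). Their ratio does not depend on α, in accordance with the proof of Lemma 2.

**Remark**

It is not settled here whether a number of pure problems nearly linear in p also suffices for arbitrary real fractions at the inner nodes.
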